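\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rb}{R^{\flat}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Lower-bounds on the Bayesian Risk via $f$--Mutual Informations:
Optimality within a Factor of Four for Metric Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a lower-bound on the Bayesian risk can be deduced from
upper-bounds on the $f$--Mutual Informations between parameter and observation,
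when all convex $f$ may be used together. For every loss that is a complete
separable metric and every prior with a finite first moment, we give a bound in
terms of pointwise small-ball probabilities. We prove that, whatever the
observation model, no such deduction can exceed it by more than a factor of
four. For a discrete parameter and the $0$--$1$ loss, one Hockey-Stick
Divergence suffices up to a factor of eight. In that case we also determine, for
every prior and up to universal constants, how large the true risk can be when
the best bound is small. Passing to $f$--informativities does not improve this
worst case, although in an example with absolute loss it gains a factor
exponential in the number of samples.
\end{abstract}

\section{Introduction}
This work is about the limits of a standard way of lower-bounding the Bayesian
risk $R$. One regards the parameter $W$ and the observation $X$ as the two ends
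of a channel, and combines a measure of their dependence with a small-ball
probability of the prior \cite{XR,EG,AAC}. Vandenbroucque, Esposito and Gastpar
\cite{VEG} showed that many $f$--Mutual Informations can serve as the measure of
dependence, and that some of them improve on earlier bounds based on Shannon's.
Since $f$ is free, and since the prior could be used in finer ways, one would
like to know where such improvements end.

They end at the smallest risk $\Rb$ of an observation none of whose $f$--Mutual
Informations with $W$ exceeds that of $X$. We prove three things about this
quantity.
\begin{itemize}
\item If the loss is a complete separable metric and the prior has a finite
first moment, then $S/2\le \Rb\le 2S$, and both constants are sharp
(Theorems~\ref{thm:lower} and~\ref{thm:upper}, Remark~\ref{rem:sharp}). Here $S$
is a small-ball bound in which the balls are centered at the parameter, rather
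than at the worst point of the space.
\item For a discrete parameter and the $0$--$1$ loss, one Hockey-Stick
Divergence determines $\Rb$ within a factor of eight (Corollary~\ref{cor:01}).
The worst-case ratio $R/\Rb$ is of the order of the number of dyadic scales
occupied by the prior probabilities. The same obstruction applies to
$f$--informativities, Sibson's $\alpha$-Mutual Information and Maximal Leakage
(Theorem~\ref{thm:gap}).
\item In an erasure model with $n$ samples and absolute loss, $\Rb$ is of order
$4^{-n}$, while an $f$--informativity gives the true order $2^{-n}$
(Example~\ref{ex:erasure}). The comparison with the approach of \cite{CGZ} was
left open in \cite{VEG}; this example shows that the two are not equivalent.
\end{itemize}
The main step is the inequality $\Rb\le2S$. It requires an observation of small
risk that satisfies infinitely many information constraints with no slack. We
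build it without any assumption of doubling, symmetry or finite dimension.

\section{Background and definitions}
Throughout, $f:(0,\infty)\to\mathbb{R}$ is convex with $f(1)=0$. We set
$f(0)=\lim_{t\downarrow0}f(t)$, $f'(\infty)=\lim_{t\to\infty}f(t)/t$ and
$x_+=\max\{x,0\}$.
\begin{definition}
The Legendre-Fenchel transform of $f$ is $f^\star(s)=\sup_{t\ge0}\{st-f(t)\}$.
\end{definition}
The function $f^\star$ is non-decreasing, and infinite for $s>f'(\infty)$.
Moreover $f^\star(s)\ge s$, with equality when $s$ is a subgradient of $f$
at~$1$.

\subsection{$f$--Divergences}
\begin{definition}
Let $P,Q$ be probability measures on $\Omega$, and let $P=tQ+P_s$ with $P_s$
singular with respect to $Q$. Then
\begin{equation}
D_f(P\|Q)=\int f(t)\,dQ+f'(\infty)P_s(\Omega).
\end{equation}
The $f$--Mutual Information is $I_f(W,X)=D_f(P_{WX}\|P_WP_X)$, and the
$f$--informativity \cite{Csiszar} is $\inf_{Q_X}D_f(P_{WX}\|P_WQ_X)$.
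\end{definition}
For $\gamma>0$ the Hockey-Stick Divergence is
\begin{equation}
E_\gamma(P\|Q)=\sup_A\{P(A)-\gamma Q(A)\}=\int(dP-\gamma\,dQ)_+\ \ge\ (1-\gamma)_+,
\end{equation}
and we write $E_\gamma(W,X)=E_\gamma(P_{WX}\|P_WP_X)$. The two-parameter
divergence of \cite{VEG} is $E_{\beta,\gamma}=\beta E_{\gamma/\beta}$. The
function $f_\gamma(t)=(t-\gamma)_+-(1-\gamma)_+$ has
$D_{f_\gamma}=E_\gamma-(1-\gamma)_+$, and Taylor's formula gives the well-known
representation (cf.~\cite{LV})
\begin{equation}\label{eq:rep}
D_f(P\|Q)=\int_{(0,\infty)}D_{f_\gamma}(P\|Q)\,f''(d\gamma).
\end{equation}
Hence, to compare all the $f$--Divergences of two pairs, it is enough to compare
their $E_\gamma$ for all $\gamma>0$.

\subsection{Problem Setting - the best possible bound}\label{sec:setting}
Let $(\W,\ell)$ be a complete separable metric space, and let the prior
$\mu=P_W$ satisfy $\E[\ell(w,W)]<\infty$ for some $w$. This covers the absolute
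loss, any norm on $\mathbb{R}^d$, the Hamming loss and the $0$--$1$ loss on a
countable set. An \emph{observation} is a random variable $X$ with values in a
standard Borel space, jointly distributed with $W$. Its Bayesian risk is
$R(X)=\inf_\phi\E[\ell(W,\phi(X))]$, where $\phi$ takes values in $\W$. The
pointwise and the worst-case small-ball probabilities are
\begin{equation}
B_w(\rho)=\mu\{y:\ell(w,y)\le\rho\},\qquad L_W(\rho)=\sup_wB_w(\rho).
\end{equation}
\begin{definition}
Write $X'\preceq X$ if $I_f(W,X')\le I_f(W,X)$ for every $f$, and let
\begin{equation}
\Rb(X)=\inf\{R(X'):X'\preceq X\}.
\end{equation}
\end{definition}
Fix the prior and the loss. Consider a lower-bound $\Psi(X)\le R(X)$ that is
valid for all observations and is a non-increasing function of the family
$(I_f(W,X))_f$. It may depend on $\mu$ and $\ell$ in any way. If $X'\preceq X$,
then $\Psi(X)\le\Psi(X')\le R(X')$, and so $\Psi\le\Rb$. Since $\Rb$ is itself a
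bound of this kind, it is the largest one. The class contains the bounds on $R$
in \cite{VEG}, Shannon's distortion-rate bound, and its $f$--versions due to Ziv
and Zakai \cite{ZZ}. It does not contain arguments that condition on an
auxiliary variable or change the prior.

\subsection{Related Works}
Lower-bounds involving $L_W$ have been obtained from Mutual Information and the
information density \cite{XR}, Sibson's $\alpha$-Mutual Information \cite{EG},
$E_\gamma$ \cite{AAC}, $f$--Mutual Informations \cite{VEG,EVG} and
$f$--informativities \cite{CGZ}. More recently, \cite{BOS} treats bounded
transforms of the loss, and \cite{Esposito} derives the tail bounds behind these
results from one Neyman-Pearson converse. The distortion-rate functions of
\cite{ZZ}, studied further in \cite{MGY}, use the whole prior, but they are
defined by an optimization over channels, one $f$ at a time. To our knowledge,
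$\Rb$ has not been determined before for general priors. For finitely many
hypotheses the Neyman-Pearson converse becomes exact if the reference law of $W$
is uniform and that of $X$ is optimized \cite{VTGM}; this lies outside the class
above.

Several ingredients below are known. Converses that depend on the source
pointwise appear in \cite{KV}, and the masses of individual balls are central to
majorizing measures; see \cite{Liu,YXu} for recent information-theoretic uses.
Resampling from the posterior at the price of a factor of two is standard
(\textit{e.g.}, \cite[Eq.~(8)]{Liu}), and Lemma~\ref{lem:dual} is a form of the
duality in \cite{BT}. Theorem~\ref{thm:lower} is a short combination of these
two facts, and our main contribution is its converse. The key
Lemma~\ref{lem:balance} uses the Pigou-Dalton transfers of majorization theory
\cite{MOA} to correct a marginal. Marginals are also corrected in regularized
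optimal transport \cite{AWR,CGN}, but here no $f$--Divergence is allowed to
increase at all. The clipping in Corollary~\ref{cor:01} is modelled on the
flattest approximations of \cite{HOS}.

\section{The lower bounds and their optimality}
\subsection{Metric losses}
Our results are stated in terms of
\begin{equation}\label{eq:S}
v_f(w)=\sup_{a\in\mathbb{R}}\Big\{a-\int_{[0,\infty)}f^\star(a-\rho)\,dB_w(\rho)\Big\},
\qquad
S(X)=\sup_f\big\{\E[v_f(W)]-I_f(W,X)\big\}.
\end{equation}
Computing $v_f(w)$ is a concave problem in one variable, which sees the prior
and the loss only through $B_w$. The properties of $f^\star$ give
$0\le v_f(w)\le\E[\ell(w,W)]$. Replacing $a$ by $a-\ell(w,w')$ shows that
$v_f(w')\ge v_f(w)-\ell(w,w')$, so $v_f$ is $1$-Lipschitz.

\begin{theorem}\label{thm:lower}
In the setting of Sec.~\ref{sec:setting}, every observation $X$ and every $f$
satisfy
\begin{equation}\label{eq:lower}
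R(X)\ \ge\ \Rb(X)\ \ge\ \tfrac12\big(\E[v_f(W)]-I_f(W,X)\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:upper}
In the setting of Sec.~\ref{sec:setting}, for every observation $X$ and every
$\eta>0$ there is an observation $X'\preceq X$ with $R(X')\le2S(X)+\eta$.
Consequently,
\begin{equation}\label{eq:main}
\tfrac12S(X)\le\Rb(X)\le2S(X).
\end{equation}
If $\mu$ has no atoms, $X'$ can be chosen with $I_f(W,X')=I_f(W,X)$ for every
$f$.
\end{theorem}
Thus \eqref{eq:lower}, optimized over a single $f$, gives at least a quarter of
what all $f$--Mutual Informations can give together. For priors without atoms
this holds even against bounds that are not monotone in the $I_f$. Both proofs
use the following description of $v_f$.

\begin{lemma}\label{lem:dual}
Let $w\in\supp\mu$. Every probability measure $\nu$ on $\W$ satisfies
\begin{equation}\label{eq:dual}
v_f(w)\le\int\ell(w,y)\,\nu(dy)+D_f(\nu\|\mu).
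\end{equation}
If $f$ is a finite non-negative combination of the functions $f_\gamma$, then
equality holds for some $\nu$ carried by $\supp\mu$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $X$, draw $W'$ from the posterior, independently of $W$. The triangle
inequality gives $\E[\ell(W,W')]\le2R(X)$. Since $W'\sim\mu$, data processing
gives $\E[D_f(P_{W'|W}\|\mu)]=I_f(W,W')\le I_f(W,X)$. Taking $\nu=P_{W'|W=w}$ in
\eqref{eq:dual} and averaging over $w$, we get
$\E[v_f(W)]\le2R(X)+I_f(W,X)$. Applying this to every $X'\preceq X$ proves
\eqref{eq:lower}.
\end{proof}

For the converse, one would like to use the measures $\nu$ that attain
\eqref{eq:dual} as a channel. However, \eqref{eq:dual} measures their divergence
from $\mu$, whereas $I_f$ measures it from the true output law. For the
KL-Divergence this is harmless, because the true output law is the best
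reference. For general $f$ it is not. The next lemma removes the difficulty by
forcing the output law to be the prior. For a measure $P$ on $\W\times\W$ we
write $c(P)=\int\ell\,dP$.

\begin{lemma}\label{lem:balance}
Let $\Z\subseteq\W$ be countable, and let $p$ be a positive probability vector
on $\Z$ with a finite first moment. Let $P$ be a probability measure on $\Z^2$
with first marginal $p$ and $c(P)<\infty$. Then there is a probability measure
$P'$ with both marginals equal to $p$ such that
\begin{equation}
c(P')\le2c(P)\qquad\text{and}\qquad
E_\gamma(P'\|p\otimes p)\le E_\gamma(P\|p\otimes p)\quad\text{for all }\gamma>0.
\end{equation}
\end{lemma}
\begin{proof}
Let $g(w,y)=P(w,y)/(p_wp_y)$, and let $\lambda(y)=\sum_wp_wg(w,y)$ be the
density of the second marginal. Put $e(y)=|\lambda(y)-1|$, $O=\{\lambda>1\}$ and
$U=\{\lambda<1\}$. If $O$ is empty, take $P'=P$.

By the Kantorovich-Rubinstein theorem \cite[Ch.~1]{Villani}, the minimal cost of
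coupling two measures of equal mass and finite first moments is attained, and
for a metric cost it depends only on their difference. Since $P$ couples $p$
with $\lambda p$, there is a measure $T$ on $O\times U$ with
\begin{equation}\label{eq:T}
\sum_{z\in U}T(y,z)=e(y)p_y,\qquad\sum_{y\in O}T(y,z)=e(z)p_z,\qquad c(T)\le c(P).
\end{equation}
We will move mass $T(y,z)$ from column $y$ to column $z$, using only the rows in
which $g$ is larger at $y$ than at $z$. For $(y,z)\in O\times U$ define
\begin{equation}
h_w(y,z)=\frac{(g(w,y)-g(w,z))_+}{\sum_{w'}p_{w'}\,(g(w',y)-g(w',z))_+}.
\end{equation}
The denominator lies between $\lambda(y)-\lambda(z)=e(y)+e(z)$ and $\lambda(y)$.
Therefore
\begin{equation}\label{eq:h}
\sum_wp_wh_w(y,z)=1,\qquad
\big(e(y)+e(z)\big)\,h_w(y,z)\le(g(w,y)-g(w,z))_+.
\end{equation}
Let $P'$ be obtained from $P$ by moving mass $p_wh_w(y,z)T(y,z)$ from $(w,y)$ to
$(w,z)$, for all $w,y,z$ at once. Its density $g'$ equals $g$ on the columns
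with $\lambda=1$, and on the others it is the convex combination
\begin{align}
g'(w,y)&=\sum_{z\in U}\frac{T(y,z)}{e(y)p_y}\big(g(w,y)-e(y)h_w(y,z)\big),&&y\in O,
\label{eq:gO}\\
g'(w,z)&=\sum_{y\in O}\frac{T(y,z)}{e(z)p_z}\big(g(w,z)+e(z)h_w(y,z)\big),&&z\in U.
\label{eq:gU}
\end{align}
By \eqref{eq:h}, $g'\ge0$. Mass stays within its row, so the first marginal is
unchanged. By \eqref{eq:T} and \eqref{eq:h}, the second marginal becomes $p$.
The triangle inequality gives $c(P')\le c(P)+c(T)\le2c(P)$.

Now fix $w$ and $\gamma$, and write $\psi(t)=(t-\gamma)_+$ and $h=h_w(y,z)$. By
Jensen's inequality in \eqref{eq:gO} and \eqref{eq:gU}, the difference
$\sum_yp_y[\psi(g'(w,y))-\psi(g(w,y))]$ is at most
\begin{equation}
\sum_{y,z}T(y,z)\left[
\frac{\psi(g(w,z)+e(z)h)-\psi(g(w,z))}{e(z)}
-\frac{\psi(g(w,y))-\psi(g(w,y)-e(y)h)}{e(y)}\right].
\end{equation}
The sum converges absolutely, because both fractions lie in $[0,h]$ and
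$h\le1/p_w$. When $h>0$, each fraction is $h$ times the slope of a chord of
$\psi$, and by \eqref{eq:h} the first chord lies to the left of the second. By
convexity every bracket is non-positive. Averaging over $w$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\varepsilon>0$ and a maximal $\varepsilon$-separated subset $\Z$ of
$\supp\mu$, which is countable. Define $q:\supp\mu\to\Z$ as follows. Points at
distance less than $\varepsilon/2$ from some $z\in\Z$ are sent to that $z$.
Every other point is sent to the first element of $\Z$, in a fixed enumeration,
within distance $\varepsilon$. Then $\ell(w,q(w))\le\varepsilon$, and the law
$p$ of $q(W)$ is positive on $\Z$ and has a finite first moment.

We first meet all the information constraints while ignoring the second
marginal. Let $M=c(\mu\otimes\mu)+2\varepsilon$ and
\begin{equation}
\K=\Big\{P\in[0,1]^{\Z^2}:\ \sum_yP(z,y)\le p_z\text{ for all }z,\quad c(P)\le M\Big\}.
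\end{equation}
In the product topology, $c$ and the row sums are lower semi-continuous, so $\K$
is convex and compact. The function
$m_\gamma(P)=\sum_{z,y}\min\{P(z,y),\gamma p_zp_y\}$ is concave and, by
dominated convergence, continuous. When $P$ has mass one,
$1-m_\gamma(P)=E_\gamma(P\|p\otimes p)$. For finitely supported
$\kappa:(0,\infty)\to[0,\infty)$, set
\begin{equation}
\Lambda(P,\kappa)=c(P)+\sum_\gamma\kappa(\gamma)\big[1-m_\gamma(P)-E_\gamma(W,X)\big].
\end{equation}
Given $\kappa$, let $f=\sum_\gamma\kappa(\gamma)f_\gamma$, let $\nu_z$ attain
equality in \eqref{eq:dual} at $z\in\Z$, and put
$P(z,y)=p_z\,\nu_z(q^{-1}(y))$. Data processing and the Lipschitz property of
$v_f$ give
\begin{equation}
c(P)+D_f(P\|p\otimes p)\le\E[v_f(q(W))]+\varepsilon\le\E[v_f(W)]+2\varepsilon\le M.
\end{equation}
Hence $P\in\K$ and
$\Lambda(P,\kappa)=c(P)+D_f(P\|p\otimes p)-I_f(W,X)\le S(X)+2\varepsilon$.

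The function $\Lambda$ is convex and lower semi-continuous in $P$ on a compact
convex set, and affine in $\kappa$. Under these conditions Ky Fan's minimax
theorem \cite{Fan} gives $\min_P\sup_\kappa\Lambda=\sup_\kappa\min_P\Lambda$. So
one $P\in\K$ satisfies $\Lambda(P,\kappa)\le S(X)+2\varepsilon$ for all
$\kappa$. Taking $\kappa=0$, and then letting one value $\kappa(\gamma)$ tend to
infinity, we find
\begin{equation}\label{eq:feasible}
c(P)\le S(X)+2\varepsilon,\qquad 1-m_\gamma(P)\le E_\gamma(W,X)\quad\text{for all }\gamma>0.
\end{equation}
Add the missing mass of each row to its diagonal entry. This leaves $c(P)$
unchanged and does not decrease $m_\gamma(P)$, so we may assume that $P$ has
first marginal $p$.

Let $P'$ be given by Lemma~\ref{lem:balance}, and define $X'$ by
$\mathbb{P}(X'=y\mid W=w)=P'(q(w),y)/p_{q(w)}$. Then $P_{X'}=p$, and therefore
$E_\gamma(W,X')=E_\gamma(P'\|p\otimes p)\le E_\gamma(W,X)$ for all $\gamma$. By
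\eqref{eq:rep}, $X'\preceq X$. Using $X'$ itself as the estimate,
\begin{equation}
R(X')\le\varepsilon+c(P')\le2S(X)+5\varepsilon.
\end{equation}
Together with Theorem~\ref{thm:lower} this proves \eqref{eq:main}. The statement
on priors without atoms is proved in Appendix~\ref{app:equal}.
\end{proof}

The choice $f=\rho f_\gamma$ makes the bound fully explicit.
\begin{corollary}\label{cor:hs}
In the setting of Sec.~\ref{sec:setting}, for all $\gamma,\rho>0$,
\begin{equation}\label{eq:hs}
2\Rb(X)\ \ge\ S(X)\ \ge\ \int_0^\rho\Big(\E\big[(1-\gamma B_W(r))_+\big]-E_\gamma(W,X)\Big)\,dr.
\end{equation}
\end{corollary}
\begin{proof}
For this $f$, we have $f^\star(s)=\gamma s_++\rho(1-\gamma)_+$ whenever
$s\le\rho$. For $a\in[0,\rho]$ the expression in the definition of $v_f(w)$ is
thus $\int_0^a(1-\gamma B_w(r))\,dr-\rho(1-\gamma)_+$. Since $B_w$ is
non-decreasing, the largest value of this integral is
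$\int_0^\rho(1-\gamma B_w(r))_+\,dr$. Finally,
$I_f(W,X)=\rho E_\gamma(W,X)-\rho(1-\gamma)_+$.
\end{proof}
Replacing $B_W(r)$ by $L_W(\rho)$ in \eqref{eq:hs} returns
\cite[Corollary~2]{VEG} with a loss of a factor of two. That factor is the price
of centering the balls at $W$. Example~\ref{ex:bit} shows that the gain can be
unbounded.

\begin{remark}\label{rem:sharp}
Both constants in \eqref{eq:main} are sharp. Take $\W=\{0,1\}$, $\ell(0,1)=1$
and $\mu(1)=\theta\le1/3$.

If $X$ is independent of $W$, then $\Rb(X)\le\theta$, while \eqref{eq:hs} with
$\gamma=\rho=1$ gives $S(X)\ge2\theta(1-\theta)$. So $\Rb/S\to1/2$ as
$\theta\to0$.

Next, let the posterior be $\pi=(\frac12,\frac12)$ with probability $2\theta$,
and the point mass $\delta_0$ otherwise. Then $E_{1/(2\theta)}(W,X)=0$. For any
$X'\preceq X$ the posterior probability of $1$ is therefore at most $1/2$, and
so $\Rb(X)=\theta$. By \eqref{eq:dual},
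$v_f(1)\le\frac12+D_f(\pi\|\mu)$ and
$v_f(0)\le\min\{\theta,D_f(\delta_0\|\mu)\}$. Hence
\[
\E[v_f(W)]\le\theta\big(\tfrac12+D_f(\pi\|\mu)\big)+\theta^2+(1-2\theta)D_f(\delta_0\|\mu)
\le\tfrac\theta2+\theta^2+I_f(W,X),
\]
and $\Rb/S\to2$ as $\theta\to0$.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:balance} needs the loss itself to be a metric. We do
not know whether an analogue of Theorem~\ref{thm:upper} holds for the squared
error.
\end{remark}

\subsection{The $0$--$1$ loss}\label{sec:01}
In this subsection $\W$ is countable with at least two points,
$\ell(w,y)=\mathbf{1}\{w\ne y\}$, and $p_w=\mu(w)>0$ for all $w$. Let
\begin{equation}
H(\gamma)=E_\gamma(W,W)=\sum_wp_w(1-\gamma p_w)_+,\qquad
\Delta(X)=\sup_{\gamma>0}\{H(\gamma)-E_\gamma(W,X)\}\ \ge0.
\end{equation}
The Hockey-Stick Divergence gave the largest bounds in the numerical comparisons
of \cite{VEG,EVG}. For the $0$--$1$ loss we can prove that it is never far from
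the best choice.

\begin{corollary}\label{cor:01}
In the setting of Sec.~\ref{sec:01}, every observation satisfies
$\frac12\Delta(X)\le\Rb(X)\le4\Delta(X)$.
\end{corollary}
\begin{proof}
The first inequality is \eqref{eq:hs} with $\rho=1$. For the second, write
$\Delta=\Delta(X)$. By Lemma~\ref{lem:balance}, it suffices to find $P$ with
first marginal $\mu$, with $c(P)\le2\Delta$, and with
\begin{equation}\label{eq:target}
E_\gamma(P\|\mu\otimes\mu)\le\max\{H(\gamma)-\Delta,\ (1-\gamma)_+\}\quad\text{for all }\gamma>0,
\end{equation}
since the right-hand side is at most $E_\gamma(W,X)$. If $\Delta=0$, take the
law of $(W,W)$.

Assume that $\Delta>0$. The function $H$ is continuous, decreases to $0$, and
equals $1-\gamma+\gamma H(1)$ for $\gamma\le1$. It follows that
$\Delta\le H(1)$. Let $\gamma_-=\Delta/H(1)\le1$, and choose $\gamma_+\ge1$ with
$H(\gamma_+)=\Delta$. Give row $w$ of $P$ the conditional law
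$(1-u_w)\delta_w+u_w\mu$, where
\[
u_w=\max\Big\{\gamma_-,\ \frac{(1-\gamma_+p_w)_+}{1-p_w}\Big\}\le1.
\]
Then $c(P)=\sum_wp_w(1-p_w)u_w\le\gamma_-H(1)+H(\gamma_+)=2\Delta$. The density
of $P$ with respect to $\mu\otimes\mu$ lies in $[\gamma_-,1]$ off the diagonal,
which is a set of measure $H(1)$. At $(w,w)$ it lies in
$[1,\min\{1/p_w,\gamma_+\}]$. Therefore
\[
E_\gamma(P\|\mu\otimes\mu)\le
\begin{cases}
1-\gamma+H(1)(\gamma-\gamma_-)_+,&\gamma\le1,\\[2pt]
\sum_wp_w^2\big(\min\{1/p_w,\gamma_+\}-\gamma\big)_+=(H(\gamma)-\Delta)_+,&\gamma\ge1,
\end{cases}
\]
which is \eqref{eq:target}.
\end{proof}

We now compare $\Rb$ with the true risk. Fix a most likely point $w_\star$, and
sort the other points into dyadic scales:
\begin{equation}
A_j=\{w\ne w_\star:2^{-j-1}<p_w\le2^{-j}\},\qquad
N(r)=\sum_{j\ge0}\min\{\mu(A_j),r\}.
\end{equation}

\begin{theorem}\label{thm:gap}
Consider the setting of Sec.~\ref{sec:01}.
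\begin{enumerate}
\item[(i)] Every observation satisfies $R(X)\le N(3\Delta(X))\le6N(\Rb(X))$.
\item[(ii)] For every $r>0$ there are observations $X,X'$ on a common countable
alphabet such that $R(X)\ge N(r)/12$, $R(X')\le r$, and
\begin{equation}\label{eq:allQ}
D_f(P_{WX'}\|P_WQ)\le D_f(P_{WX}\|P_WQ)\quad\text{for every $f$ and every law $Q$}.
\end{equation}
Moreover $P_X=P_{X'}$, so that $X'\preceq X$.
\end{enumerate}
In particular, for every $r>0$,
\begin{equation}\label{eq:gap}
\tfrac1{12}N(r)\le\sup\{R(X):\Rb(X)\le r\}\le6N(r).
\end{equation}
\end{theorem}
\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{app:gap}. Let $\pi$ be the posterior
of $W$ given $X$. Guess a point $w\ne w_\star$ with $\pi_w>1/2$ if there is one,
and guess $w_\star$ otherwise. This shows that
\begin{equation}\label{eq:scales}
R(X)\le\sum_j\sum_{w\in A_j}\E[\min\{\pi_w,1-\pi_w\}].
\end{equation}
The $j$-th inner sum is at most $\mu(A_j)$. To bound it by $3\Delta(X)$, take
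$\gamma=2^{j+1}/3$ and $t_w=\gamma p_w$, so that
\[
\Delta(X)\ge H(\gamma)-E_\gamma(W,X)=\sum_w\E\big[\pi_w(1-t_w)_+-(\pi_w-t_w)_+\big].
\]
The expression in brackets vanishes if $t_w\ge1$, and otherwise equals
$\min\{\pi_w(1-t_w),\,t_w(1-\pi_w)\}\ge0$. For $w\in A_j$ we have
$t_w\in(\frac13,\frac23]$, so it is at least $\frac13\min\{\pi_w,1-\pi_w\}$.
Hence \eqref{eq:scales} gives $R(X)\le N(3\Delta(X))$. To finish, use
$\Delta\le2\Rb$ and $N(6r)\le6N(r)$.
\end{proof}

\begin{remark}
Let $K\le\infty$ be the number of non-empty sets $A_j$. Since $N(r)/r$ increases
to $K$ as $r\downarrow0$, the least constant $C$ such that $R\le C\Rb$ for all
observations lies between $K/12$ and $6K$. No prior with infinite support admits
a finite $C$. For instance, $p_k=2^{-k}$ gives $N(r)=\Theta(r\log(1/r))$ as
$r\downarrow0$.

By \eqref{eq:allQ}, every $f$--informativity of $X'$ is at most that of $X$. The
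same then holds for Sibson's $\alpha$-Mutual Informations, which are increasing
functions of Hellinger informativities, and for their limit, Maximal Leakage. So
any valid bound that is non-increasing in all these quantities is at most $r$
for the observation $X$ of (ii). Adding them to the $f$--Mutual Informations
leaves \eqref{eq:gap} unchanged.
\end{remark}

\section{Examples}
In the Bernoulli and Gaussian examples of \cite{VEG}, the known bounds already
have the order of the risk, and hence so does $\Rb$. We give two settings where
$\Rb$ has a different order.

\subsection{Biased bits with one bit missing}
\begin{example}\label{ex:bit}
Fix $\theta\in(0,1/2)$. Let $W$ consist of $n$ independent $\mathrm{Ber}(\theta)$
bits, let $X=W^{n-1}$ be the first $n-1$ of them, and let $\ell$ be the $0$--$1$
loss. Then $R(X)=\theta$.
\end{example}
We claim that $\Rb(X)=\Theta(n^{-1/2})$, with constants depending on $\theta$.
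Let $J\sim\mathrm{Bin}(n-1,\theta)$ be the number of ones in $X$, and let
$Z=P_X(X)=\theta^J(1-\theta)^{n-1-J}$. Then
$H(\gamma)-E_\gamma(W,X)=\E[k(\gamma Z)]$, where
\[
k(z)=\theta(1-\theta z)_++(1-\theta)(1-(1-\theta)z)_+-(1-z)_+.
\]
One has $0\le k(z)\le z\,\mathbf{1}\{z<1/\theta\}$ and $k(1)=2\theta(1-\theta)$.
The values of $\gamma Z$ form a geometric progression of ratio
$\theta/(1-\theta)$, and each has probability at most
$b_n=\max_j\mathbb{P}(J=j)=\Theta(n^{-1/2})$. Summing the progression bounds
$\Delta(X)$ from above. Choosing $\gamma$ so that the most likely value is $1$
bounds it from below. We obtain
\begin{equation}
2\theta(1-\theta)\,b_n\le\Delta(X)\le\frac{1-\theta}{\theta(1-2\theta)}\,b_n,
\end{equation}
and Corollary~\ref{cor:01} proves the claim.

The bound $\Delta(X)/2$ exceeds two standard alternatives by unbounded factors.
First, any bound that knows the observation only through Shannon's Mutual
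Information is at most $1/n$. Indeed, revealing $W$ with probability $1-1/n$,
and nothing otherwise, gives the same Mutual Information and a risk of at most
$1/n$.

Second, consider the Neyman-Pearson converse \cite[Theorem~3.1]{Esposito}, from
which the bounds combining $L_W$ with an $f$--informativity or with Sibson's
Mutual Information follow. Here it reads
\[
R(X)\ge1-\inf_Q\ \sup\big\{\E_{P_{WX}}[\varphi]:0\le\varphi\le1,\
\E_{P_WQ}[\varphi]\le(1-\theta)^n\big\}.
\]
The indicator of $\{x=w^{n-1},\ P_X(x)\le(1-\theta)^n\}$ is admissible for every
$Q$. So this bound is at most $\mathbb{P}(Z>(1-\theta)^n)$. That event forces
$J$ below a constant, and its probability is exponentially small in $n$.

On the other hand, conditioning on $W^{n-1}$ in the manner of \cite{XR} reduces
the problem to one bit and removes the dependence on $n$. No choice of $f$ can
replace that step.

\subsection{Uniform prior with erasures}
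\begin{example}\label{ex:erasure}
Let $W\sim U[0,1]$ and $\ell(w,y)=|w-y|$. Each of $n$ samples equals $W$ or is
erased, independently with probability $1/2$. Put $\varepsilon=2^{-n}$. Then
$R(X^n)=\varepsilon/4$.
\end{example}
Cut $[0,1]$ into intervals of length $\varepsilon$. Let $X'=W$ with probability
$1-\varepsilon$, and otherwise let $X'$ be uniform on the interval containing
$W$. For both $X^n$ and $X'$, the joint law with $W$ has singular mass
$1-\varepsilon$ with respect to the product of its marginals. The remaining part
has density $1$ on a set of product measure $\varepsilon$. So all their
$f$--Mutual Informations coincide, while $R(X')\le\varepsilon^2/3$.
Corollary~\ref{cor:hs} with $\gamma=1$, $\rho=\varepsilon/2$ and $B_w(r)\le2r$
gives a matching lower-bound:
\begin{equation}
\frac{4^{-n}}{8}\le\Rb(X^n)\le\frac{4^{-n}}{3}.
\end{equation}

An $f$--informativity does better. Taking for $Q$ the point mass at the
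all-erased output shows that
$\inf_QE_\varepsilon(P_{WX^n}\|P_WQ)\le1-\varepsilon$. For any estimator, the
event $A=\{|W-\phi(X^n)|\le1/4\}$ has probability at most $1/2$ under every
$P_WQ$. Hence $P_{WX^n}(A)\le1-\varepsilon+\varepsilon/2$, which is the
$0$--$1$ bound of \cite{CGZ} for $f=f_\varepsilon$. Markov's inequality yields
\begin{equation}
R(X^n)\ge\frac{2^{-n}}{8},
\end{equation}
which is half of the true risk. Every valid bound that depends on the
observation only through its $f$--Mutual Informations, those of \cite{VEG}
included, is smaller than this by a factor of at least $\frac38\cdot2^n$.

\appendix
\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Write $G(a)=a-\int f^\star(a-\ell(w,y))\,\mu(dy)$, so that $v_f(w)=\sup_aG(a)$.
To prove \eqref{eq:dual} we may assume that $\int\ell(w,\cdot)\,d\nu<\infty$ and
$G(a)>-\infty$. Then $a-\ell(w,y)\le f'(\infty)$ for $\mu$-almost every $y$.
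Since $w\in\supp\mu$, this forces $a\le f'(\infty)$. Decompose $\nu=t\mu+\nu_s$
and integrate the inequality $f(t)\ge t(a-\ell)-f^\star(a-\ell)$, where
$\ell=\ell(w,\cdot)$:
\[
D_f(\nu\|\mu)\ge\int t(a-\ell)\,d\mu-\int f^\star(a-\ell)\,d\mu+a\,\nu_s(\W)
\ge G(a)-\int\ell\,d\nu.
\]

Now let $f$ be a finite non-negative combination of the $f_\gamma$, and put
$b=f'(\infty)$. Then $f$ is $b$-Lipschitz. The function $f^\star$ is constant on
$(-\infty,0]$, and finite and piecewise linear on $(-\infty,b]$. So $G$ attains
its maximum over $(-\infty,b]$ at some $a\in[0,b]$. Let $t_-(y)$ and $t_+(y)$ be
the left and right derivatives of $f^\star$ at $a-\ell(w,y)$. Maximality gives
$\int t_-\,d\mu\le1$. If $a<b$, it also gives $\int t_+\,d\mu\ge1$, and we let
$t$ be a convex combination of $t_-$ and $t_+$ with $\int t\,d\mu=1$. If $a=b$,
we let $t=t_-$.

Put $m=1-\int t\,d\mu$ and $\nu=t\mu+m\delta_w$. In both cases $mb=ma$. Since
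$t$ is a subgradient of $f^\star$ at $a-\ell$, we have
$f(t)+t\ell=at-f^\star(a-\ell)$. Adding the atom $m\delta_w$ increases the
divergence by at most $mb$, whether or not $\mu$ has an atom at $w$. Therefore
\[
\int\ell\,d\nu+D_f(\nu\|\mu)\le\int\big(f(t)+t\ell\big)\,d\mu+mb=G(a)\le v_f(w),
\]
and equality holds in \eqref{eq:dual}.\hfill$\square$

\subsection{Priors without atoms in Theorem~\ref{thm:upper}}\label{app:equal}
Keep $q$, $p$, $P'$ and $X'$ from the proof of the theorem, and put
$Q'=p\otimes p$. We append to $X'$ a variable that restores the missing
information exactly. This cannot increase the risk.

Blackwell's theorem on dichotomies \cite{Blackwell} states that if one pair of
probability measures has $E_\gamma$ at least as large as a second pair for every
$\gamma>0$, then a Markov kernel maps the first pair to the second. Take a
kernel that maps $(P_{WX},P_WP_X)$ to $(P',Q')$. For $s\in\Z^2$, let $P^s$ and
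$Q^s$ be the conditional laws of its input given the output $s$, under the two
measures. If $P'(s)=0$, set $P^s=Q^s$. Appending the output of a common kernel
does not change a divergence, so
\begin{equation}\label{eq:split}
E_\gamma(W,X)=\sum_s\int\big(P'(s)\,dP^s-\gamma\,Q'(s)\,dQ^s\big)_+.
\end{equation}
Let $t_s$ be the density of the absolutely continuous part of $P^s$ with respect
to $Q^s$. Let $\xi_s$ be the law on $[0,1)$ whose density is the quantile
function of $t_s$ under $Q^s$, with any remaining mass placed at $0$. Then
$(\xi_s,\mathrm{Leb})$ has the same $E_\gamma$ as $(P^s,Q^s)$ for all $\gamma$.

As $\mu$ has no atoms, there is a Borel map $u:\W\to[0,1)$ such that $u(W)$ is
uniform given $q(W)$. Given $(W,X')$, draw $\Xi\sim\xi_{(q(W),X')}$ and put
$V=u(W)+\Xi \bmod 1$. Given $(q(W),X')$, the variable $u(W)$ is uniform and
independent of $\Xi$. So $V$ is uniform and independent of $X'$. Let
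$X''=(X',V)$. The bijection $(w,y,v)\mapsto(w,y,v-u(w)\bmod 1)$ maps $P_{WX''}$
and $P_WP_{X''}$, respectively, to
\[
\sum_{s=(z,y)}P'(s)\,\mu(\,\cdot\mid q=z)\otimes\delta_y\otimes\xi_s
\qquad\text{and}\qquad
\sum_{s=(z,y)}Q'(s)\,\mu(\,\cdot\mid q=z)\otimes\delta_y\otimes\mathrm{Leb}.
\]
Terms with different $s$ are carried by disjoint sets. Hence $E_\gamma(W,X'')$
equals the right-hand side of \eqref{eq:split}. By \eqref{eq:rep}, $X''$ has the
same $f$--Mutual Informations as $X$, and $R(X'')\le R(X')$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}(ii)}\label{app:gap}
If $N(r)\le12r$, let $X=X'$ either reveal $W$ or erase it, with the erasure
probability chosen so that the risk is $\min\{r,1-p_{w_\star}\}$. This is at
least $N(r)/12$, because $N(r)\le1-p_{w_\star}$.

Assume now that $N(r)>12r$. The observation $X$ will confuse pairs of points at
many scales. In $X'$, each confused pair is replaced by one more likely point,
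known with certainty. The resulting changes in the law of $W$ telescope, so
errors are needed only at the two ends. We specify the common output law and,
for each output, the posteriors $\pi$ of $X$ and $\pi'$ of $X'$.

\emph{Outputs indexed by triples.} For non-empty $A_j$, let
$\mu_j=\mu(\,\cdot\mid A_j)$. Let $\mathcal{J}$ be the set of even or of odd
indices, chosen so that $\sum_{j\in\mathcal{J}}\min\{\mu(A_j),r\}\ge N(r)/2$.
For $t\in(0,r)$, list the finite set $\{j\in\mathcal{J}:\mu(A_j)>t\}$ as
$j_1<\dots<j_m$, where $m=m(t)$ and the $j_i$ depend on $t$. Define a measure on
$\W^3$ by
\[
\omega=\frac12\int_0^r\sum_{i=1}^{m(t)-2}\mu_{j_i}\otimes\mu_{j_{i+1}}\otimes\mu_{j_{i+2}}\,dt.
\]
Each triple $(a,b,c)$ in its support is an output of probability
$\omega(a,b,c)$, with $\pi=\frac12(\delta_b+\delta_c)$ and $\pi'=\delta_a$. The
listed indices differ by at least two, so $p_b+p_c\le p_a$.

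Let $\sigma=\sum\omega\,\pi$ and $\sigma'=\sum\omega\,\pi'$, the sums being over
triples. Both are at most
$\frac12\sum_j\min\{\mu(A_j),r\}\,\mu_j\le\mu/2$. A value of $t$ with $m(t)\ge3$
contributes
\[
\tfrac12\big(\mu_{j_{m-1}}+\tfrac12\mu_{j_m}-\mu_{j_1}-\tfrac12\mu_{j_2}\big)\,dt
\]
to $\sigma-\sigma'$, and the other values contribute nothing. So
$e=(\sigma-\sigma')_+$ and $h=(\sigma'-\sigma)_+$ have a common mass
$\tau\le3r/4$, and both are at most $\mu/2$.

\emph{Outputs indexed by points.} Each $a\in\W$ is also an output, of
probability $p_a-\sigma_a\ge p_a/2$, with
\[
\pi=\delta_a,\qquad
\pi'=\delta_a+\frac{h_a}{p_a-\sigma_a}\Big(\frac e\tau-\delta_a\Big).
\]
If $\tau=0$ we take $\pi'=\delta_a$. Since $h_a\le p_a/2$, $\pi'$ is a
probability vector. The output probabilities sum to one. The posteriors $\pi$
average to $\sigma+(\mu-\sigma)=\mu$, and the posteriors $\pi'$ average to
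$\sigma'+(\mu-\sigma)+e-h=\mu$. We have thus defined two observations of $W$
with the same output law.

\emph{Risks.} The observation $X$ errs with probability $1/2$ on each triple, so
\[
R(X)=\frac14\int_0^r(m(t)-2)_+\,dt\ge\frac{N(r)}8-\frac r2\ge\frac{N(r)}{12}.
\]
With $X'$, guess $a$ on the outputs $(a,b,c)$ and $a$. This gives
$R(X')\le\sum_ah_a=\tau\le r$.

\emph{Divergences.} We check that for every output and every $\gamma\ge0$,
\begin{equation}\label{eq:posteriorwise}
\sum_w(\pi'_w-\gamma p_w)_+\le(1-\gamma p_a)_+\le\sum_w(\pi_w-\gamma p_w)_+.
\end{equation}
For a triple, the first relation is an equality and the second follows from
$p_b+p_c\le p_a$. For a point, the second relation is an equality. For the
first, the bounds $h_a\le\tau$, $e_w\le p_w/2$ and $p_a-\sigma_a\ge p_a/2$ give
$\pi'_w\le p_w/p_a$ for $w\ne a$, and this is trivially true for $w=a$. Hence
$(\pi'_w-\gamma p_w)_+\le\pi'_w(1-\gamma p_a)_+$, and we sum over $w$.

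Finally, let $Q$ be any law on the outputs. Apply \eqref{eq:posteriorwise} at
the output $x$ with $\gamma Q(x)/P_X(x)$ in place of $\gamma$, multiply by
$P_X(x)$ and sum over $x$. This gives
$E_\gamma(P_{WX'}\|P_WQ)\le E_\gamma(P_{WX}\|P_WQ)$ for all $\gamma>0$, and
\eqref{eq:rep} yields \eqref{eq:allQ}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{XR} A.~Xu and M.~Raginsky, ``Information-theoretic lower bounds on
Bayes risk in decentralized estimation,'' \emph{IEEE Trans. Inf. Theory},
vol.~63, 2017.
\bibitem{EG} A.~R. Esposito and M.~Gastpar, ``Lower-bounds on the Bayesian risk
in estimation procedures via Sibson's $\alpha$-mutual information,'' in
\emph{Proc. IEEE ISIT}, 2021.
\bibitem{AAC} S.~Asoodeh, M.~Aliakbarpour, and F.~P. Calmon, ``Local
differential privacy is equivalent to contraction of an $f$-divergence,'' in
\emph{Proc. IEEE ISIT}, 2021.
\bibitem{VEG} A.~Vandenbroucque, A.~R. Esposito, and M.~Gastpar, ``Lower-bounds
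on the Bayesian risk in estimation procedures via $f$-divergences,''
arXiv:2202.02557, 2022.
\bibitem{CGZ} X.~Chen, A.~Guntuboyina, and Y.~Zhang, ``On Bayes risk lower
bounds,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Csiszar} I.~Csisz\'ar, ``A class of measures of informativity of
observation channels,'' \emph{Period. Math. Hungar.}, vol.~2, 1972.
\bibitem{LV} F.~Liese and I.~Vajda, ``On divergences and informations in
statistics and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~52,
2006.
\bibitem{ZZ} J.~Ziv and M.~Zakai, ``On functionals satisfying a data-processing
theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{EVG} A.~R. Esposito, A.~Vandenbroucque, and M.~Gastpar, ``Lower bounds
on the Bayesian risk via information measures,'' arXiv:2303.12497, 2023.
\bibitem{BOS} R.~Bongole, T.~J. Oechtering, and M.~Skoglund, ``Generalizing the
Fano inequality further,'' arXiv:2601.12027, 2026.
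\bibitem{Esposito} A.~R. Esposito, ``Minimax quantile bounds via information
measures,'' arXiv:2608.20857, 2026.
\bibitem{MGY} S.~Masiha, A.~Gohari, and M.~H. Yassaee, ``$f$-divergences and
their applications in lossy compression and bounding generalization error,''
arXiv:2206.11042, 2022.
\bibitem{VTGM} G.~Vazquez-Vilar, A.~Tauste Campo, A.~Guill\'en i F\`abregas, and
A.~Martinez, ``Bayesian $M$-ary hypothesis testing: The meta-converse and
Verd\'u-Han bounds are tight,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{KV} V.~Kostina and S.~Verd\'u, ``Lossy joint source-channel coding in
the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Liu} J.~Liu, ``Simple and sharp generalization bounds via lifting,''
arXiv:2508.18682, 2025.
\bibitem{YXu} Y.~Xu, ``Pointwise complexity for Gaussian fields: Upper
envelopes, algorithmic lower bounds, and separation,'' arXiv:2606.07931, 2026.
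\bibitem{BT} A.~Ben-Tal and M.~Teboulle, ``An old-new concept of convex risk
measures: The optimized certainty equivalent,'' \emph{Math. Finance}, vol.~17,
2007.
\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.
\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet, ``Near-linear time
approximation algorithms for optimal transport via Sinkhorn iteration,'' in
\emph{Proc. NeurIPS}, 2017.
\bibitem{CGN} C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz, and M.~Nutz, ``Sharp
asymptotics for regularized optimal transport,'' arXiv:2607.18191, 2026.
\bibitem{HOS} M.~Horodecki, J.~Oppenheim, and C.~Sparaciari, ``Extremal
distributions under approximate majorization,'' \emph{J. Phys. A}, vol.~51,
2018.
\bibitem{Villani} C.~Villani, \emph{Topics in Optimal Transportation}. American
Mathematical Society, 2003.
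\bibitem{Fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA},
vol.~39, 1953.
\bibitem{Blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,''
\emph{Ann. Math. Statist.}, vol.~24, 1953.
\end{thebibliography}

\end{document}
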